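\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\defemph}[1]{\textbf{#1}}

\begin{document}

\title{Small paradoxical examples of games on social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social network game every player either chooses a product or refuses them all, and benefits from acquaintances who choose the same product.

Apt, Markakis and Simon described four paradoxes that may follow when one product is allowed or forbidden to one player. They asked whether there are vulnerable networks, where an additional product inevitably makes everybody worse off. Raskin and Nikitenkov obtained networks of all four types from a construction with at least 30 players.

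We give a short proof of their theorem. Our vulnerable network has nine players and three products, and its improvement paths can be read from one table. We also show that no network without loops and with fewer than nine players is vulnerable.
\end{abstract}

\section{Introduction}

More freedom of choice can harm all the participants of a game. The classical illustration is due to Braess \cite{braess}: after a new road is opened, selfish drivers may settle in an equilibrium where every trip takes longer.

We study this effect in the social network games of Simon and Apt \cite{SA}, where players gain by imitating their acquaintances. Apt, Markakis and Simon \cite{AMS} defined four types of paradoxical networks and found examples for three of them. For vulnerable networks, the analogue of Braess's example, they established only weaker variants and posed the strong one as an open problem. Apt and Simon \cite{AS} found a vulnerable network in the modified game where refusal is not allowed.

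The problem was solved by Raskin and Nikitenkov \cite{RN}, whose proof is the only one we know. They build a network called a cascade, which has at least 30 players, and attach two more players to it. The cascade separates two tasks. Heavy edges determine the moves, while numerous light edges produce the loss of payoff. An invariant ensures that the light edges never interfere with the moves.

In our network the same edges perform both tasks, so neither the second system of edges nor the invariant is needed. There are nine players with at most three incoming edges each. They change products one after another, and then the first of them refuses. For the other three types we adapt the small examples of \cite{AMS} and give full proofs. We do not treat the further applications of cascades in \cite{RN}, such as changes of edge weights.

The proof of the main theorem occupies Sections 4 and 5. Section 6, which that proof does not use, shows that nine players are necessary for a vulnerable network without loops.

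\section{Basic definitions}

\subsection{Social network}

\begin{Def}
A \defemph{social network} $S$ consists of a finite directed graph without loops, a weight $\omega_{ji}\geqslant0$ on each edge $j\to i$, a finite set $P(i)$ of \defemph{available products} for each node $i$, and a \defemph{price} $\theta(i,t)>0$ for each $t\in P(i)$. Missing edges have weight zero.
\end{Def}

\begin{Def}
If $S'$ is obtained from $S$ by adding one product to one set $P(i)$, then $S'$ is an \defemph{expansion} of $S$, and $S$ is a \defemph{contraction} of $S'$.
\end{Def}

\subsection{The game on a social network}

The players of the game $G(S)$ are the nodes. A \defemph{position} $s$ assigns to each player $i$ a strategy $s_i$, which is a product from $P(i)$ or the \defemph{refusal} $t_0$. The \defemph{support} of player $i$ for a product $t$ is $\sum_{j:\,s_j=t}\omega_{ji}$. The payoff $p_i(s)$ is $0$ if $i$ refuses. Otherwise it is his support for $s_i$ minus the price $\theta(i,s_i)$.

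\begin{Def}
An \defemph{improvement} is a change of strategy by one player that strictly increases his payoff. A player who has no improvement is \defemph{content}. A \defemph{Nash equilibrium} is a position where everybody is content. An \defemph{improvement path} is a maximal sequence of consecutive improvements; thus it is infinite or ends in an equilibrium.
\end{Def}

An improvement need not be a best response. If a contraction removes a product that a player is using, we follow \cite{AMS}: the path begins with that player taking an arbitrary remaining strategy, possibly $t_0$.

\section{Paradoxes in games on social networks}

We write $s>s'$ when $p_i(s)>p_i(s')$ for every player $i$.

\begin{Def}
A network $S$ is \defemph{vulnerable} (respectively, \defemph{ineffective}) if there are an equilibrium $s$ of $G(S)$ and an expansion (respectively, a contraction) $S'$ with the following property. Every improvement path from $s$ in $G(S')$ ends in a position $s'$ that is an equilibrium of both $G(S)$ and $G(S')$ and satisfies $s'<s$ (respectively, $s'>s$).
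\end{Def}

\begin{Def}
A network $S$ is \defemph{fragile} (respectively, \defemph{unsafe}) if there are an equilibrium $s$ of $G(S)$ and an expansion (respectively, a contraction) $S'$ such that every improvement path from $s$ in $G(S')$ is infinite.
\end{Def}

\begin{theorem}\label{main}
Vulnerable, fragile, ineffective and unsafe networks exist. For each type there is an example with at most nine players, at most three products, and all prices equal to $1$.
\end{theorem}

The existence statement is the main theorem of \cite{RN}. In Sections 4 and 5 all prices equal $1$. Every node in our examples has an incoming edge, and its incoming weights sum to at most $9$. After dividing weights and prices by $9$, the examples therefore also fit the normalised model of \cite{AMS}.

We begin with the network that will give the vulnerable example. We call it the \defemph{relay}.

\section{A relay}

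\subsection{Players and edges}

The relay has players $1,\dots,9$ and products A, B, C. Two products are available to each player, an \defemph{old} one and a \defemph{new} one. The following table defines the whole network.

\begin{center}
\begin{tabular}{l|ccccccccc}
player & 1&2&3&4&5&6&7&8&9\\ \hline
old product & A&A&B&B&C&C&A&A&B\\
new product & B&C&C&A&A&B&B&C&C\\ \hline
has an edge of weight $4$ from & 2&1&4&3&6&5&8&7&4\\
has an edge of weight $3$ from & 9&3&2&5&4&7&6&--&8\\
has an edge of weight $2$ from & 3&5&5&7&7&9&9&3&1
\end{tabular}
\end{center}

The design rests on the inequalities $3<4<3+2$. At first the players $1,\dots,8$ form four couples held together by edges of weight $4$. An odd player leaves his partner when the new product offers him $3+2$. The abandoned partner falls back on his edge of weight $2$, and this completes an offer of $3+2$ to the next odd player. When that player leaves in turn, he takes away the $2$ from the previous offer, so its recipient is left with $3$ instead of the original $4$. Players 8 and 9 close the chain, and the departure of player 9 makes player 1 refuse.

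Passing a change along a chain of players who fall back on weaker edges is an idea already present in the ranks of \cite{RN}. Here the chain also produces the losses.

\subsection{Properties of the relay}

For $0\leqslant k\leqslant9$, let $s^k$ be the position in which players $1,\dots,k$ use their new products and the others use their old ones. Let $s^{10}$ be obtained from $s^9$ by the refusal of player 1.

\begin{lemma}\label{relay}
In the relay, every improvement path from $s^0$ ends in $s^{10}$. Player 1 is the only player who is not content in $s^0$, and $s^{10}<s^0$.
\end{lemma}

\begin{proof}
Each entry below shows the product that a player uses, his support for it, and his support for his other available product. For example, in $s^0$ player 1 uses A with support $4$ from player 2, and has support $3+2$ for B from players 9 and 3.

\begin{center}
\small
\setlength{\tabcolsep}{4.5pt}
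\begin{tabular}{l|ccccccccc}
 &1&2&3&4&5&6&7&8&9\\ \hline
$s^0$ &\fbox{A 4/5}&A 4/2&B 4/2&B 4/2&C 4/2&C 4/2&A 4/2&A 4/0&B 4/0\\
$s^1$ &B 5/4&\fbox{A 0/2}&B 4/2&B 4/2&C 4/2&C 4/2&A 4/2&A 4/0&B 6/0\\
$s^2$ &B 5/0&C 2/0&\fbox{B 4/5}&B 4/2&C 4/2&C 4/2&A 4/2&A 4/0&B 6/0\\
$s^3$ &B 3/0&C 5/0&C 5/4&\fbox{B 0/2}&C 4/2&C 4/2&A 4/2&A 4/2&B 6/0\\
$s^4$ &B 3/0&C 5/0&C 5/0&A 2/0&\fbox{C 4/5}&C 4/2&A 4/2&A 4/2&B 2/0\\
$s^5$ &B 3/0&C 3/2&C 3/0&A 5/0&A 5/4&\fbox{C 0/2}&A 4/2&A 4/2&B 2/0\\
$s^6$ &B 3/0&C 3/2&C 3/0&A 5/0&A 5/0&B 2/0&\fbox{A 4/5}&A 4/2&B 2/0\\
$s^7$ &B 3/0&C 3/2&C 3/0&A 3/2&A 3/0&B 5/0&B 5/4&\fbox{A 0/2}&B 2/0\\
$s^8$ &B 3/0&C 3/2&C 3/0&A 3/2&A 3/0&B 5/0&B 5/0&C 2/0&\fbox{B 2/3}\\
$s^9$ &\fbox{B 0/0}&C 3/2&C 3/0&A 3/2&A 3/0&B 3/2&B 3/0&C 2/0&C 3/2\\
$s^{10}$ &$t_0$&C 3/2&C 3/0&A 3/2&A 3/0&B 3/2&B 3/0&C 2/0&C 3/0
\end{tabular}
\end{center}

An entry $a/b$ means that the player gets $a-1$, and could get $b-1$ by switching or $0$ by refusing. Hence in each of $s^0,\dots,s^9$ exactly the boxed player is not content. His only improvement leads to the next row, except that a player $k\in\{2,4,6,8\}$ may also refuse in $s^{k-1}$.

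Suppose he does. His refusal raises nobody's support for anything. His edges go to players $k-1$ and $k+1$, who are not using his old product, and, if $k=4$, to player 9. So the only other payoff that can change is that of player 9 when $k=4$, and his entry becomes B 2/0. Thus all the other players remain content. The only improvement is for $k$ to take his new product, which again gives $s^k$.

Every path therefore reaches $s^{10}$. There player 1 has no support for A or B, and the others are content by the table, so the path ends. All payoffs equal $3$ in $s^0$ and are at most $2$ in $s^{10}$.
\end{proof}

\section{Examples of paradoxical networks}

The following four examples prove Theorem \ref{main}.

\subsection{A vulnerable network}

Let $S'$ be the relay, and let $S$ be obtained from it by forbidding B to player 1.

\begin{proof}
The only improvement in $s^0$ has been forbidden, so $s^0$ is an equilibrium of $G(S)$. By Lemma \ref{relay}, all improvement paths from $s^0$ in $G(S')$ end in the equilibrium $s^{10}<s^0$. Player 1 refuses in $s^{10}$, so this is also a position of $G(S)$. It is an equilibrium there too, since $G(S)$ offers no additional strategies.
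\end{proof}

\subsection{A fragile network}

We use the triangle from \cite[Examples 7, 8, 14 and 15]{AMS}, with pairs of players in place of its source nodes, as in \cite{AS,RN}.

The network $T$ has six \defemph{anchors}, two for each of the products A, B, C. An anchor has only his own product available, and the two anchors of a product are joined in both directions by edges of weight $2$. There are three more players, with
\[
P(1)=\{\mathrm A,\mathrm B\},\qquad P(2)=\{\mathrm B,\mathrm C\},\qquad P(3)=\{\mathrm C,\mathrm A\}.
\]
Their \defemph{home} products are A, B and C respectively. Each of them has an edge of weight $2$ from one anchor of his home product, and an edge of weight $3$ from the next player in the cycle: $2\to1$, $3\to2$, $1\to3$.

\begin{lemma}\label{triangle}
If all anchors start by using their products, then every improvement path in $G(T)$ is infinite.
\end{lemma}

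\begin{proof}
The anchors get payoff $1$ and never move. Suppose that the path ends in an equilibrium. None of the players 1, 2, 3 refuses there, since the home product pays $1$. The non-home product of a player is the home product of the next one, and it is the only product they share. It pays $2$ if the next player uses it, and $-1$ otherwise. So each player uses his home product if and only if the next one does not use his own. This is impossible on a cycle of length three.
\end{proof}

To obtain a fragile network, forbid B to player 1 in $T$.

\begin{proof}
Let the anchors use their products, and let players 1, 2, 3 use A, B, A. Their supports are $2,2,3$, while player 2 has support $0$ for C and player 3 has support $2$ for C. So this is an equilibrium. Allowing B to player 1 gives $T$, and Lemma \ref{triangle} applies.
\end{proof}

\subsection{An ineffective network}

This example follows \cite[Example 10]{AMS}. Place players 1, 2, 3, 4 on a cycle, and join neighbours in both directions by edges of weight $2$. Let $P(1)=P(2)=\{\mathrm A\}$ and $P(3)=P(4)=\{\mathrm A,\mathrm B\}$.

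\begin{proof}
In the position (A, A, B, B) everybody has one neighbour using each product. It is therefore an equilibrium, with all payoffs equal to $1$.

Forbid B to player 3. Players 1 and 2 support each other and never move. So A always pays at least $1$ to players 3 and 4, while B now pays $-1$ to player 4. Every improvement thus goes forward in the order B, $t_0$, A, and every path ends with all players using A. Each then gets $3$, the largest possible payoff, so this position is an equilibrium of both games.
\end{proof}

\subsection{An unsafe network}

Take $T$ and additionally allow C to player 1.

\begin{proof}
Let the anchors use their products, and let players 1, 2, 3 all use C. Each of the three has support at least $3$ for C and at most $2$ for any other product, so this is an equilibrium. Forbidding C to player 1 gives $T$. Whichever strategy he then takes, Lemma \ref{triangle} applies.
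\end{proof}

This completes the proof of Theorem \ref{main}.

\section{The minimum number of players}

We now allow arbitrary non-negative weights, arbitrary positive prices and any number of products.

\begin{theorem}\label{min}
Every vulnerable network without loops has at least nine players.
\end{theorem}

Fix a vulnerable network with its equilibrium $s$ and its expansion $S'$, and put $u_i=p_i(s)$. Call a position \defemph{reachable} if it lies on an improvement path from $s$ in $G(S')$. All these paths are finite, and every reachable equilibrium gives each player $i$ less than $u_i$. Equilibrium payoffs are non-negative, so $u_i>0$.

A \defemph{group} is the set of all users of some product in use. The sole user of a product has a negative payoff. Hence all groups of $s$ have at least two members, and a product not in use is never a best response.

A \defemph{core} is a non-empty set of players who use the same product and in which each member $i$ gets at least $u_i$ even if only edges from this set are counted. A core has at least two members, and it remains a core until one of them moves. The groups of $s$ are cores, whereas a reachable equilibrium contains no core.

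The next lemma adapts the argument of \cite[Theorem 6]{AMS}, which shows that two products do not suffice for a vulnerable network.

\begin{lemma}\label{three}
A reachable position containing a core has at least three groups of size at least two.
\end{lemma}

\begin{proof}
Suppose not, and let all sole users refuse. Now only the product $X$ of the core and at most one other product $Y$ are in use. Order the strategies as $X<t_0<Y$. First make improvements that go down in this order for as long as possible. The members of the core do not move. Then make best-response improvements until an equilibrium is reached.

Every move of the second stage goes up. Indeed, no downward improvement exists at its start. An upward best response creates none, since it leaves the mover content, raises nobody's support for $X$, and lowers nobody's support for $Y$.

Some member of the core must move in the second stage. The first one to do so, say $i$, gets more than $u_i>0$, and so he chooses $Y$. He never moves again and his payoff never falls, so he ends with more than $u_i$. This is a contradiction.
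\end{proof}

\begin{proof}[Proof of Theorem \ref{min}]
We use two observations.
\begin{itemize}
\item[(a)] A content user of a product $t$ stays content when another player switches to $t$, or switches to $t_0$ from a product other than $t$.
\item[(b)] If a reachable position has exactly three groups and one of them contains a core, then any other group of size two consists of content players. Otherwise a best response by one of its members would contradict Lemma \ref{three}.
\end{itemize}

Suppose that there are at most eight players. As $s$ contains a core, it is not an equilibrium of $G(S')$. So the player who received the additional product, say B, improves by switching to it from some product A. This is his best response, and B was already in use. Let him switch, and if exactly one user of A remains, let that user refuse. Call the resulting position $r$.

In $r$ the B-group has at least three members, is a core, and is content by (a). There are no sole users, and four groups would require nine players. By Lemma \ref{three} there are exactly three groups.

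Since $r$ contains a core, some player $y$ is not content. He is not in the B-group and, by (b), not in a group of size two. So the players other than $y$ form three groups of sizes exactly $3$, $2$, $2$, the first being the B-group. Let $y$ make a best response. If he chooses B or $t_0$, then by (a) and (b) we reach an equilibrium containing a core, which is impossible. Hence he joins a group of size two, with some product C.

We claim that $\mathrm C\ne\mathrm A$. Otherwise A is in use in $r$, so nobody has refused, and $y$ uses neither A nor B in $r$. His payoff there is then $u_y$, and his support for A is no greater than in $s$. So switching to A is not an improvement.

Thus the C-group of $r$ is a group of $s$, and hence a core. It was content in $r$ by (b), so by (a) the enlarged C-group is content after the move of $y$. The group of the third product has size two and is content by (b). Therefore some member $z$ of the B-group is not content.

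Player $z$ was content in $r$. Since then his payoff has not changed, and his support for the third product has not risen. So his best response is C or $t_0$. After this move, $z$ and the C-group are content by (a). The other two groups have size two and are content by (b). We have reached an equilibrium containing a core, a contradiction.
\end{proof}

\end{document}
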